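# On Global Consistency and False Roots of the Profiled Score in Linear Transformation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lu and Wang (2010) estimate a sparse linear transformation model by minimizing a penalized quadratic form in the profiled score of Chen, Jin and Ying (2002). Their argument is local and assumes a nonsingular derivative matrix. We study how far it extends to the global minimizer, for bounded covariates of fixed dimension and a smooth error hazard that is nondecreasing in the far left tail.

We derive an exact identity for the population score. It shows that if the odds function of the error is convex, then for every design the true parameter is the only root, the derivative matrix is nonsingular, and the global minimizer is consistent. Conversely, suppose that the right tail has index in $(0,1)$, or that the odds are not convex and the left tail is superexponential. We then construct designs, with at least two covariates and covariate-dependent censoring, that have a false root at any prescribed vector linearly independent of the truth. The global minimizer can converge to this root and reverse every sign, even when its penalty weights come from a consistent estimator. Hence a finite normal mixture gives a unique root for all designs if and only if its odds are convex, and Student's $t_\nu$ does so if and only if $\nu\ge1$.

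**Key words and phrases:** Censored survival data; Global identification; Linear transformation models; Multiple roots; Myerson regularity; Penalized estimating equations

## 1. Introduction

The linear transformation model relates a failure time $T$ to a covariate vector $Z\in\mathbb R^d$ through

$$H_0(T)=-\beta_0'Z+\varepsilon. \tag{1.1}$$

Here $H_0$ is an unknown increasing bijection from $(0,\infty)$ to $\mathbb R$, and the error $\varepsilon$ has a known law and is independent of $Z$. Extreme value errors give proportional hazards, and logistic errors give proportional odds. Nonparametric likelihood methods exist for important subclasses (Murphy et al., 1997; Zeng and Lin, 2006). The martingale estimating equations of Chen et al. (2002) are a popular alternative, since they are simple, can be written down for general error laws, and allow censoring to depend on the covariates.

Zhang et al. (2010) turned these equations into a method of variable selection. They profile out the transformation, form a weighted square of the remaining score, and add an adaptive LASSO penalty (Zou, 2006). Their estimator is defined as the minimizer of this criterion. Their proofs expand the score near $\beta_0$, so they concern a local minimizer, and they assume that the derivative of the score is nonsingular.

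The closest general theory is also local. Dabrowska (2006a, Proposition 2.2) proves that a wide class of score equations for transformation models have a unique solution in a shrinking ball, again assuming nonsingularity; see also Dabrowska (2006b, Proposition 4.1). Under proportional hazards the global question is settled by concavity of the log partial likelihood. For other errors the profiled score need not be a gradient, and we know of no result that decides whether it has further roots. Multiple roots are a recognized difficulty for estimating equations (Small et al., 2000), and Domínguez and Lobato (2004) showed that finitely many instruments can fail to identify a conditional moment model. Neither work addresses this score.

In this paper we show that the question is governed by the function

$$\phi(x)=x-\frac1{\lambda(x)}, \tag{1.2}$$

where $\lambda$ is the hazard of $\varepsilon$. In auction theory $\phi$ is the virtual value, and a law is called *regular* if $\phi$ is nondecreasing (Myerson, 1981). This is equivalent to convexity of the odds function, also studied as the increasing odds rate property (Lando et al., 2022). Under the standing conditions of Section 2.1, we obtain three results.

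1. For regular errors, the nonsingularity assumption can be dropped and the local theory extends to the global minimizer.
2. For errors with right tail index in $(0,1)$, and for nonregular errors with a superexponential left tail, both extensions fail for suitable designs with covariate-dependent censoring.
3. These results meet exactly for finite normal mixtures and for the Student family, where the boundary is the Cauchy law. An example shows that regularity is not necessary without some tail condition.

Section 2 gives the identity and the positive results. Section 3 gives the false roots, Section 4 treats particular error laws, and Section 5 discusses limitations. The main proofs are in the Appendix.

## 2. Global Theory for the Profiled Score

### 2.1. Methods

Let $f$, $S$, $\lambda=f/S$ and $\Lambda=-\log S$ be the density, survival function, hazard and cumulative hazard of $\varepsilon$. A dot denotes a derivative. We observe $n$ independent copies of $(T\wedge C,\delta,Z)$, where $\delta=I(T\le C)$. The following conditions are in force throughout.

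(a1) $\lambda$ is positive and continuously differentiable on $\mathbb R$, and is nondecreasing on some half-line $(-\infty,x_*]$.

(a2) $Z$ is bounded and has a nonsingular covariance matrix.

(a3) $C$ is independent of $T$ given $Z$, with $0<C\le\tau<\infty$ and $P(C=\tau)>0$.

Condition (a1) implies $\lambda(-\infty)=0$. Its monotonicity requirement holds whenever $f$ is nondecreasing in the far left tail. A *design* is a law of $(Z,C)$ satisfying (a2) and (a3).

The score depends on the observed times only through their order, so we may measure time on the scale of $H_0$. Put

$$X=H_0(T\wedge C),\quad c=H_0(C),\quad \sigma=H_0(\tau),\quad N(s)=\delta I(X\le s),\quad Y(s)=I(X\ge s).$$

Let $\mathbb P_n$ be the empirical measure. In integrated form, the equation of Chen et al. (2002) for the transformation is

$$\mathbb P_n\Lambda\{\beta'Z+H(s\wedge X)\}=\mathbb P_nN(s),\qquad s\le\sigma. \tag{2.1}$$

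Its solution $\tilde H_\beta$ is a nondecreasing step function, equal to $-\infty$ before the first failure. The profiled score is

$$U_n(\beta)=n\,\mathbb P_n\,Z\big[\delta-\Lambda\{\beta'Z+\tilde H_\beta(X)\}\big]. \tag{2.2}$$

Given a pilot estimator $\tilde\beta$ and a tuning parameter $\rho_n>0$, the criterion of Zhang et al. (2010) is

$$Q_n(\beta)=D_n(\beta)+n\rho_n\sum_{j=1}^d\frac{|\beta_j|}{|\tilde\beta_j|},\qquad D_n(\beta)=U_n(\beta)'\tilde V_n^{-1}U_n(\beta). \tag{2.3}$$

We read $0/0$ as $0$ and $a/0$ as $\infty$ for $a>0$. We write $\hat\beta$ for any global minimizer of $Q_n$ over $\mathbb R^d$. The weight matrix need only satisfy the next condition.

(a4) $\tilde V_n$ is symmetric and positive definite, and both $\tilde V_n/n$ and its inverse are $O_p(1)$.

This covers any consistent estimator of a nonsingular score variance, which is the choice of Zhang et al.

Replacing $\mathbb P_n$ by expectation in (2.1) defines $H_\beta$. The population score and its derivative matrix are

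$$U(\beta)=E\,Z\big[\delta-\Lambda\{\beta'Z+H_\beta(X)\}\big],\qquad A=-\partial U(\beta_0)/\partial\beta'.$$

Lemma 1 in the Appendix shows that these are well defined, and that $U_n/n$ converges to $U$ together with its derivative. Up to a sign convention, $A$ is the matrix assumed nonsingular in condition (c5) of Zhang et al. We call an error law *identifying* if $\beta_0$ is the only zero of $U$ for every $d$, every $\beta_0$ and every design.

### 2.2. Asymptotic Properties

Define the fitted residual $r_\beta=\beta'Z+H_\beta(X)$ and the true residual $r_0=\beta_0'Z+X$.

**THEOREM 1** *(Score identity) For every design and every $\beta\in\mathbb R^d$,*

$$-(\beta-\beta_0)'U(\beta)=E\left[\delta\int_{r_0}^{r_\beta}\{\phi(t)-\phi(r_0)\}\,d\Lambda(t)+(1-\delta)\int_{r_0}^{r_\beta}(t-r_0)\,d\Lambda(t)\right]. \tag{2.4}$$

The integrals are oriented. A censored observation therefore always makes a nonnegative contribution, and so does a failure when $\phi$ is nondecreasing. Note that

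$$\dot\phi=1+\frac{\dot\lambda}{\lambda^2}=2+\frac{S\dot f}{f^2}=\frac{S}{\lambda^2}\,\frac{d^2}{dx^2}\left(\frac{1-S}{S}\right). \tag{2.5}$$

Thus regularity is convexity of the odds, and it is weaker than a nondecreasing hazard.

Let $\mathscr A=\{j:\beta_{0j}\ne0\}$ and $q=|\mathscr A|$. Subscripts 1 and 2 on matrix blocks refer to $\mathscr A$ and its complement.

**THEOREM 2** *(Global consistency) Suppose that the error law is regular. The following hold for every design.*

- **i.** *$(\beta-\beta_0)'U(\beta)<0$ for all $\beta\ne\beta_0$, and $b'Ab>0$ for all $b\ne0$.*
- **ii.** *Let $\mathcal B$ be a compact set with $\beta_0$ in its interior. Almost surely, $U_n$ has exactly one zero $\tilde\beta$ in $\mathcal B$ for all large $n$, and $\tilde\beta\to\beta_0$. With this pilot and $\rho_n\to0$, we have $\hat\beta\to\beta_0$ in probability.*
- **iii.** *Suppose in addition that $n^{-1/2}U_n(\beta_0)\to N(0,V)$ in distribution and $\tilde V_n/n\to V$ in probability, with $V$ positive definite. If $\sqrt n\rho_n\to0$ and $n\rho_n\to\infty$, then $\hat\beta$ has support $\mathscr A$ with probability tending to one, and*

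$$\sqrt n(\hat\beta-\beta_0)_{\mathscr A}\to N(0,\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}),\qquad \Sigma=A^{-1}V(A^{-1})'.$$

*Remark 1:* The extra hypotheses in part iii are the local results of Chen et al. (2002), which we do not reprove. The limit law is that of Zhang et al. (2010). What is new is that it applies to the global minimizer, with no assumption on $A$.

## 3. False Roots

We consider two classes of nonregular errors.

(b1) $\phi$ is not nondecreasing, and $\dot\lambda(x)/\lambda(x)\to\infty$ as $x\to-\infty$.

(b2) $x\lambda(x)\to\alpha\in(0,1)$ as $x\to\infty$.

The limit in (b1) is what we mean by a superexponential left tail. Condition (b2) says that the right tail has index $\alpha$, and it asks nothing of the left tail beyond (a1). We call a design *finite* if $(Z,C)$ takes finitely many values.

**THEOREM 3** *(A prescribed false root) Assume (b1) or (b2). Let $\beta_0,\beta^*\in\mathbb R^d$ be linearly independent, and let $\mathcal B$ be a compact set with both in its interior.*

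- **i.** *There is a finite design, with true coefficient $\beta_0$, for which the zeros of $U$ in $\mathcal B$ are exactly $\beta_0$ and $\beta^*$. The derivative of $U$ is nonsingular at both.*
- **ii.** *There is another finite design, with true coefficient $\beta_0$, for which $A$ is singular.*

The loss $D_n$ is of order one at both roots in part i, while the penalty is of order $n\rho_n$. The penalty therefore decides between them.

**THEOREM 4** *(Inconsistency) Assume (b1) or (b2). Let $\beta_0$ and $\beta^*$ be linearly independent, with $\beta^*_j=0$ for $j\notin\mathscr A$ and*

$$\sum_{j\in\mathscr A}|\beta_j^*/\beta_{0j}|<q. \tag{3.1}$$

*There is a finite design, with true coefficient $\beta_0$ and nonsingular $A$, for which $\hat\beta\to\beta^*$ in probability. This holds for every consistent pilot, every weight matrix satisfying (a4), and every tuning sequence with $\rho_n\to0$ and $n\rho_n\to\infty$.*

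For example, when $\beta_0=(1,1,0,\dots,0)'$, the estimator can converge to $(-1,-\tfrac12,0,\dots,0)'$. The tuning sequences covered include all those for which Zhang et al. state selection consistency.

*Remark 2:* The failure is not caused by a degenerate score variance. The matrix $V$ of Chen et al. has the form $E\int\{Z-\bar z(s)\}^{\otimes2}Y(s)\lambda(\beta_0'Z+s)\,ds$, where $\bar z$ is a nonrandom weighted mean of $Z$, so it is nonsingular under (a2). We neither use nor verify the second-derivative condition (c6) of Zhang et al. The convergence of the first derivative, on which their expansions rest, is proved directly in Lemma 1.

*Remark 3:* In Theorem 3(i) the unpenalized equations also have two sequences of roots, by Lemma 1. With $\beta_0=(1,0)'$ and $\beta^*=(0,1)'$, the second sequence attributes the whole effect to the irrelevant covariate. For computation, Zhang et al. recommend a one-step version of (2.3), related to the method of Wang and Leng (2007). Theorem 4 does not apply to that version. However, it only shrinks the root it is given and does not choose between roots.

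## 4. Examples

### 4.1. Monotone Hazards

By (2.5), every law with a nondecreasing hazard is regular. Theorem 2 therefore covers normal errors and the family $\lambda(x)=e^x/(1+re^x)$, $r\ge0$, which includes proportional hazards and proportional odds.

### 4.2. Student Errors

No Student law has a monotone hazard, but some are regular.

**COROLLARY 1** *Student's $t_\nu$ law is identifying if and only if $\nu\ge1$.*

*Proof.* Condition (a1) holds with $x_*=0$. Since $x\lambda(x)\to\nu$, Theorem 3 applies when $\nu<1$.

For $\nu\ge1$, the function $g=f^{-1/2}\propto(1+x^2/\nu)^{(\nu+1)/4}$ is convex. This is a known sufficient condition for regularity (Ewerhart, 2013), and we recall the argument. Where $\dot g\le0$ we have $\dot f\ge0$, so $\dot\phi>0$. Where $\dot g>0$, convexity gives

$$S(x)\le\int_0^\infty\{g(x)+\dot g(x)t\}^{-2}dt=\frac1{g(x)\dot g(x)}.$$

Since $\dot f=-2\dot g/g^3$, it follows that $S\dot f\ge-2f^2$, and (2.5) gives $\dot\phi\ge0$. Now apply Theorem 2. ∎

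### 4.3. Normal Mixtures

**COROLLARY 2** *Among laws satisfying (a1) with $\dot\lambda/\lambda\to\infty$ at $-\infty$, the identifying laws are exactly the regular ones. This class contains every finite mixture of normal laws.*

*Proof.* The first statement combines Theorems 2 and 3. For a normal mixture with means $\mu_j$ and variances $\sigma_j^2$, the ratio $\dot f/f$ is a weighted average of the terms $(\mu_j-x)/\sigma_j^2$. Hence $\dot\lambda/\lambda=\dot f/f+\lambda\to\infty$ as $x\to-\infty$. ∎

Consider the contaminated normal law $0.9N(0,1)+0.1N(0,4^2)$. At $x=3$ we have $S\approx0.02388$, $f\approx0.01152$ and $\dot f\approx-0.01338$, so $\dot\phi(3)\approx-0.41$. Theorems 3 and 4 thus apply to a symmetric, unimodal, sub-Gaussian error law.

### 4.4. The Role of the Left Tail

Any nonregular law can be made to satisfy (b1) by changing its hazard only on $(-\infty,-M]$, with $M$ arbitrarily large. So no sufficient condition that ignores the far left tail can be weaker than regularity. The tail condition in Corollary 2 nevertheless cannot be deleted.

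**PROPOSITION 1** *There is a nonregular law satisfying (a1), with $\lambda(x)=e^x$ outside a bounded interval, that is identifying.*

## 5. Discussion

For regular errors, the procedure of Zhang et al. (2010) is consistent exactly as it is defined, as a global minimizer. For Student laws and finite normal mixtures, this is the full range of errors for which such a statement holds for all designs. In the counterexamples the model itself remains identifiable, since the early conditional survival probabilities determine $\beta_0'Z$ up to a constant. The failure lies in the estimating equations.

The counterexamples use at least two covariates, covariate-dependent censoring and very unequal group sizes. They limit what can be proved in general, but they do not show that false roots are common in applications. We have not settled the case of a single covariate or of censoring independent of $Z$. Nor have we classified the nonregular laws that satisfy neither (b1) nor (b2).

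## APPENDIX. PROOFS OF THEOREMS

We use Gronwall's inequality in the following form. If $g$ is bounded and $0\le g(t)\le a+\int_{s<t}g\,d\nu$ for a finite measure $\nu$, then $g\le a\exp\{\nu(\mathbb R)\}$.

**LEMMA 1:** *Assume (a1) and (a3), and let $Z$ be bounded.*

- **i.** *The population version of (2.1) has a unique nondecreasing real solution $H_\beta$. It is locally Lipschitz, $H_\beta(s)-s$ is bounded, $H_{\beta_0}(s)=s$, and for almost every $s\le\sigma$,*

$$E[Y(s)\lambda\{\beta'Z+H_\beta(s)\}]\,\dot H_\beta(s)=E[Y(s)\lambda(\beta_0'Z+s)]. \tag{A.1}$$

- **ii.** *$H_\beta(s)$ and $U(\beta)$ are continuously differentiable in $\beta$. Almost surely, $U_n/n\to U$ in $C^1$ on compact sets.*
- **iii.** *Suppose a sequence of laws of $(Z,C)$, with common $\sigma$ and a common bound on $Z$, converges in total variation to the given law. Then $H_\beta(s)$, $U(\beta)$ and their $\beta$-derivatives converge for each $s$, locally uniformly in $\beta$. The derivatives $\partial H_\beta(s)/\partial\beta$ are eventually bounded uniformly in $s$, locally uniformly in $\beta$.*

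Dabrowska (2006a, Proposition 2.1) proves a related result for a slightly different estimator, under conditions on the hazard that we cannot assume here.

*Proof.* Fix $b\in\mathbb R^d$ and put $u=b'Z$. Let $\beta_n\to\beta$, with $|\beta_n'Z|\le K$. Write $H_n=\tilde H_{\beta_n}$, and let $v_n$ be $-b'\partial\tilde H_\beta/\partial\beta$ evaluated at $\beta_n$, with $v_n=0$ before the first failure.

*Bounds.* Let $p=P(X=\sigma)/2>0$. For large $n$, (2.1) gives

$$p\,\Lambda\{H_n(s)-K\}\le\mathbb P_nN(s)\le\Lambda\{H_n(s)+K\}. \tag{A.2}$$

The function $EN(s)$ is positive and tends to zero at $-\infty$. Hence $H_n$ is eventually bounded on each interval $[s_1,\sigma]$, and there is an $s_*$ with $H_n(s_*)\le x_*-K$ for large $n$.

Let $R_k$ be the risk set at the $k$th failure, and let $H_{(k)}$ and $v_{(k)}$ be the values of $H_n$ and $v_n$ there. Put $a_{ik}=\lambda(\beta_n'Z_i+H_{(k)})$, with $a_{i0}=0$ and $v_{(0)}=0$. Differentiating the $k$th increment of (2.1) gives

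$$v_{(k)}-v_{(k-1)}=\frac{\sum_{i\in R_k}(a_{ik}-a_{i,k-1})(u_i-v_{(k-1)})}{\sum_{i\in R_k}a_{ik}}.$$

Up to time $s_*$ we have $a_{ik}\ge a_{i,k-1}$. There $v_{(k)}$ is a convex combination of $v_{(k-1)}$ and the $u_i$, so $|v_n|\le\|u\|_\infty$. On any $[s_1,\sigma]$, the increment is bounded by a constant times $(\|u\|_\infty+|v_{(k-1)}|)(H_{(k)}-H_{(k-1)})$. By Gronwall's inequality, for large $n$,

$$\sup_s|v_n(s)|\le K_1,\qquad |v_n(t)-v_n(s)|\le K_2(s_1)\,|H_n(t)-H_n(s)|\quad(s,t\ge s_1). \tag{A.3}$$

For the given error law, the constants depend only on $K$, $p$, $\|u\|_\infty$ and bounds for $EN$ at fixed points.

*Limits.* By Helly's theorem, every subsequence has a further subsequence along which $(H_n,v_n)$ converges pointwise, say to $(H,v)$. Uniformly bounded functions of uniformly bounded variation have finite $L_1$ bracketing numbers (van der Vaart, 1998, Example 19.11). This property is preserved when they are combined with $Z$ and $\beta'Z$ through a Lipschitz map. A uniform strong law therefore applies to (2.1), (2.2) and their derivatives on $\{X\ge s_1\}$. The integrands are bounded and $P(X<s_1)\to0$ as $s_1\to-\infty$, so we may pass to the limit. Thus $H$ solves the population version of (2.1), and

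$$E\big[\lambda\{\beta'Z+H(s\wedge X)\}\{u-v(s\wedge X)\}\big]=0,\qquad s\le\sigma. \tag{A.4}$$

*Uniqueness.* Let $H$ be any nondecreasing real solution, and for $s<t$ put $\Delta=\Lambda\{\beta'Z+H(t)\}-\Lambda\{\beta'Z+H(s)\}$. Then

$$E\{Y(t)\Delta\}\le EN(t)-EN(s)\le E\{Y(s)\Delta\}.$$

So $H$ is locally Lipschitz and satisfies (A.1). Solved for $\dot H$, that equation has a right side that is locally Lipschitz in $H$. Two distinct solutions are therefore strictly ordered everywhere, and they cannot both satisfy the integrated equation.

By (A.3), $v$ is bounded and locally Lipschitz. The difference of two such solutions of (A.4) satisfies a homogeneous linear differential equation, so it either vanishes or has a constant strict sign. Equation (A.4) excludes the second case.

*Conclusion.* The limits are unique, and outside one null set the convergence holds for every sequence $\beta_n\to\beta$. It is therefore locally uniform in $\beta$, with continuous limits. This proves part ii and shows that $v=-b'\partial H_\beta/\partial\beta$. The identity $EN(s)=E\Lambda(\beta_0'Z+s\wedge X)$ gives $H_{\beta_0}(s)=s$. Integrating the bound on $v$ from $\beta_0$ to $\beta$ shows that $H_\beta(s)-s$ is bounded.

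Finally, population solutions inherit (A.2) and (A.3), uniformly along a sequence that converges in total variation. The same compactness and uniqueness argument then proves part iii. ∎

**Proof of Theorem 1.** Put $\eta=\beta_0'Z$ and $u=(\beta-\beta_0)'Z$. Given $(Z,c)$, define the finite signed measure

$$d\mu(s)=I(s\le c)\,S(\eta+s)\,d\big[\Lambda\{\eta+u+H_\beta(s)\}-\Lambda(\eta+s)\big].$$

Conditioning on $(Z,c)$ gives $-(\beta-\beta_0)'U(\beta)=E\int u\,d\mu$. By (A.1), $E\int k\,d\mu=0$ for every bounded nonrandom function $k$. We add this relation with $k(s)=H_\beta(s)-s$. Writing

$$x=\eta+s,\qquad y(x)=\eta+u+H_\beta(x-\eta),\qquad \bar x=\eta+c,$$

we obtain

$$-(\beta-\beta_0)'U(\beta)=E\int_{-\infty}^{\bar x}S(x)(y-x)\{\lambda(y)\dot y-\lambda(x)\}\,dx. \tag{A.5}$$

Let $\Gamma(x,y)=S(x)\int_x^y(t-x)\,d\Lambda(t)$. Its partial derivatives are

$$\Gamma_y=S(x)(y-x)\lambda(y),\qquad \Gamma_x=-f(x)\int_x^y\Big\{t-x+\frac1{\lambda(x)}\Big\}\,d\Lambda(t).$$

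Since $y-x=\int_x^y\lambda(t)^{-1}d\Lambda(t)$, the integrand in (A.5) equals

$$\frac d{dx}\Gamma\{x,y(x)\}+f(x)\int_x^{y(x)}\{\phi(t)-\phi(x)\}\,d\Lambda(t). \tag{A.6}$$

By Lemma 1, $|y-x|\le K$ for a constant $K$. Hence $\Gamma\{x,y(x)\}\to0$ at $-\infty$. The second term of (A.6) is bounded in absolute value by a constant times $f(x)+\Lambda(x+K)-\Lambda(x-K)$, which is integrable on $(-\infty,\bar x]$, uniformly in $(Z,c)$.

Given $(Z,c)$, the residual $r_0$ has density $f$ on $(-\infty,\bar x)$, where $\delta=1$. It has an atom of mass $S(\bar x)$ at $\bar x$, where $\delta=0$. Also $r_\beta=y(r_0)$. Integrating (A.6) and taking expectations gives (2.4). ∎

**Proof of Theorem 2.** *Part i.* We first record a consequence of (a2):

(∗) If $b'Z=k(X)$ almost surely on $\{\delta=1,\ r_0<x_*\}$ for a nonrandom function $k$, then $b=0$.

Indeed $f>0$, so by Fubini's theorem, for almost every sufficiently negative $s$ we have $b'Z=k(s)$ almost surely on $\{c\ge s\}$. These events increase to an event of probability one as $s\to-\infty$. Thus $b'Z$ is constant, and $b=0$.

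Both terms in (2.4) are nonnegative, and $\dot\phi\ge1$ on $(-\infty,x_*]$. If (2.4) vanishes, then $r_\beta=r_0$ on $\{\delta=1,\ r_0<x_*\}$, and (∗) gives $\beta=\beta_0$.

Next put $\beta=\beta_0+tb$ in (2.4), divide by $t^2$, and let $t\to0$. With $v=-b'\partial H_\beta/\partial\beta$ at $\beta_0$, Fatou's lemma gives

$$b'Ab\ge\tfrac12E\big[\delta\,\dot\phi(r_0)\lambda(r_0)\{b'Z-v(X)\}^2\big].$$

By (∗), this is positive for $b\ne0$.

*Part ii.* Take a small ball about $\beta_0$ on which $\partial U/\partial\beta'$ has a uniformly negative definite symmetric part. By Lemma 1 the same is eventually true of $U_n$, so $U_n$ is injective on the ball. Eventually $(\beta-\beta_0)'U_n(\beta)<0$ on the boundary of the ball and on the rest of $\mathcal B$. Brouwer's theorem then gives a zero in the ball, and it is the only zero in $\mathcal B$. The ball can be arbitrarily small, so $\tilde\beta\to\beta_0$.

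Since $Q_n(\hat\beta)\le Q_n(\tilde\beta)\le n\rho_nd$, we have $\|\hat\beta\|_1\le d\max_j|\tilde\beta_j|$ and $D_n(\hat\beta)/n\le d\rho_n$. Thus $\hat\beta$ stays in a compact set, and $U(\hat\beta)\to0$ in probability by (a4) and Lemma 1. Part i gives consistency.

*Part iii.* Given consistency, the rest is essentially the local argument of Zhang et al. By Lemma 1, at $\beta=\tilde\beta$ and at $\beta=\hat\beta$,

$$U_n(\beta)=U_n(\beta_0)-n\{A+o_p(1)\}(\beta-\beta_0).$$

So $\tilde\beta$ is root-$n$ consistent. The inequality $Q_n(\hat\beta)\le Q_n(\beta_0)$ gives $D_n(\hat\beta)\le O_p(1)+O_p(n\rho_n)\|\hat\beta-\beta_0\|$, so $\hat\beta$ is root-$n$ consistent too.

The gradient of $D_n$ at $\hat\beta$ is then $O_p(\sqrt n)$. For $j\notin\mathscr A$, the penalty slope $n\rho_n/|\tilde\beta_j|$ is of larger order, so $\hat\beta_j=0$ with probability tending to one. Let $A_1$ consist of the columns of $A$ indexed by $\mathscr A$. The remaining first-order conditions give $A_1'V^{-1}n^{-1/2}U_n(\hat\beta)=o_p(1)$. The limit is therefore normal with covariance $(A_1'V^{-1}A_1)^{-1}=\{(\Sigma^{-1})_{11}\}^{-1}$, which is the stated matrix. ∎

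The next lemma gives a subpopulation whose contribution to the score has the wrong slope. A group with true index $\eta_i$ and censoring time $c_i$ has observed time $X_i=(\varepsilon-\eta_i)\wedge c_i$.

**LEMMA 2:** *Assume (b1) or (b2), and fix $s_0\in\mathbb R$. There are masses $w_i>0$, real numbers $\eta_i,u_i$, and times $c_i>s_0$, for $i=0,\dots,k$, with the following property. For $z\in\mathbb R$, let $H^z(s)=s$ for $s\le s_0$, and continue $H^z$ up to $\sigma=\max_ic_i$ by*

$$\sum_{i:\,c_i\ge s}w_iS(\eta_i+s)\big[\lambda\{\eta_i+zu_i+H^z(s)\}\dot H^z(s)-\lambda(\eta_i+s)\big]=0. \tag{A.7}$$

*Then*

$$g(z)=\sum_iw_iu_i\,E\big[\Lambda(\eta_i+X_i)-\Lambda\{\eta_i+zu_i+H^z(X_i)\}\big]$$

*is continuously differentiable, with $g(0)=0$ and $\dot g(0)>0$.*

*Proof.* For a group with $c_i=\sigma$, (A.7) bounds the derivative of $\Lambda(\eta_i+zu_i+H^z)$. Solutions therefore exist on $[s_0,\sigma]$ for every initial value, and they are continuously differentiable in that value and in the parameters. Since $H^0(s)=s$, we have $g(0)=0$.

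Let $v=-\partial H^z/\partial z$ at $z=0$, so that $v=0$ on $(-\infty,s_0]$. Put

$$J_i(s)=w_iE\big[\lambda(\eta_i+s\wedge X_i)\{u_i-v(s\wedge X_i)\}\big].$$

Then $dJ_i=w_iS(\eta_i+s)\,d[\lambda(\eta_i+s)(u_i-v)]$ for $s<c_i$, and $J_i$ is constant afterwards. Differentiating (A.7) and $g$ gives

$$\sum_i dJ_i=0\ \text{ on }(s_0,\sigma),\qquad \dot g(0)=-\sum_iu_iJ_i(c_i). \tag{A.8}$$

We construct groups depending on a parameter $M\to\infty$, and show that the last sum has a negative limit.

*Step 1: group 0.* Under (b1), let $[t_0,\bar t\,]$ be an interval on which $\dot\phi<0$, and let $\ell=1$. Under (b2), let $[t_0,\bar t\,]=[1,2]$, and let $\ell=\ell_M\to\infty$ so fast that $\lambda(-M-\sqrt\ell)/\lambda(-M)\to0$. In both cases,

$$\lambda(-M-\ell a)/\lambda(-M)\to0\quad\text{for every }a>0. \tag{A.9}$$

We rescale time by $s=s_0+\ell(t-t_0)$, and regard $v$ and the $J_i$ as functions of $t$. Take

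$$u_0=0,\qquad \eta_0=\ell t_0-s_0,\qquad w_0=\ell/S(\ell t_0),\qquad c_0=s_0+\ell(\bar t-t_0).$$

With $\bar S(t)=S(\ell t)/S(\ell t_0)$ and $\bar\lambda(t)=\ell\lambda(\ell t)$, we have $dJ_0=-\bar S\,d(\bar\lambda v)$.

On $[t_0,\bar t\,]$, the functions $\bar S$ and $\bar\lambda$ converge uniformly to positive limits $S_\infty$ and $\lambda_\infty$. The ratio $\pi=S_\infty/\lambda_\infty$ is strictly increasing. Under (b1) this follows from $d(S/\lambda)/dx=-S\dot\phi$. Under (b2) we have $\lambda_\infty=\alpha/t$ and $S_\infty=t^{-\alpha}$, so $\pi=t^{1-\alpha}/\alpha$.

*Step 2: the other groups.* Choose a nonzero $C^1$ function $m$ on $[t_0,\bar t\,]$ that vanishes at both ends. Then $\int\pi m\,dm=-\frac12\int m^2d\pi<0$. So there is a partition $t_0<t_1<\dots<t_k=\bar t$ such that, with $m_j=m(t_j)$,

$$B=\sum_{j=1}^k\pi(t_j)\,m_j(m_j-m_{j-1})<0.$$

For $j=1,\dots,k$, set

$$I_j=S_\infty(t_j)(m_j-m_{j-1}),\qquad u_j=\frac{m_j}{\lambda_\infty(t_j)}+\frac{I_j}L.$$

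Here $L$ is fixed so large that $\sum_ju_jI_j=B+\sum_jI_j^2/L<0$. Finally take

$$c_j=s_0+\ell(t_j-t_0),\qquad \eta_j=-M-c_j,\qquad w_j=L/\lambda(-M).$$

For $t\le t_j$, write $p_j(t)=w_j\lambda(\eta_j+s)$ and $S_j(t)=S(\eta_j+s)$. For large $M$ we have $0\le p_j\le p_j(t_j)=L$ and $S(-M)\le S_j\le1$. By (A.9), $p_j(t)\to0$ for each $t<t_j$.

*Step 3: $v$ is bounded.* By (A.8),

$$\bar\lambda(t)v(t)=\sum_{j=1}^k\int_{t_0}^{t}\frac{dJ_j}{\bar S}=\sum_{j=1}^k\int_{t_0}^{t\wedge t_j}\frac{S_j}{\bar S}\,d\{p_j(u_j-v)\}. \tag{A.10}$$

Integrate the last expression by parts. The boundary terms with $t_j\ge t$ contain $v(t)$ with a nonpositive coefficient, so moving them to the left only increases the coefficient $\bar\lambda(t)$. The functions $S_j/\bar S$ are uniformly bounded and have uniformly bounded variation. Hence

$$|v(t)|\le K+\int_{[t_0,t)}|v|\,d\nu_M,$$

where the measure $\nu_M$ includes atoms at the $t_j$, and both $K$ and the mass of $\nu_M$ are bounded in $M$. By Gronwall's inequality, $v$ is bounded uniformly in $M$.

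*Step 4: the limit.* For $j\ge1$, group $j$ fails before $c_j$ with probability $1-S(-M)\to0$. The definition of $J_j$ therefore gives, uniformly in $t$,

$$J_j(t)=p_j(t\wedge t_j)\{u_j-v(t\wedge t_j)\}+o(1).$$

So $J_j$ is uniformly bounded and tends to zero at each $t<t_j$. Its final value is $\bar J_j=L\{u_j-v(t_j)\}+o(1)$.

Now integrate the middle expression in (A.10) by parts, using $d(1/\bar S)=(\bar\lambda/\bar S)\,dt$. Dominated convergence gives $\lambda_\infty(t_i)v(t_i)=\sum_{j=1}^i\bar J_j/S_\infty(t_j)+o(1)$. Consequently

$$u_i=\frac{\bar J_i}L+\frac1{\lambda_\infty(t_i)}\sum_{j=1}^i\frac{\bar J_j}{S_\infty(t_j)}+o(1),\qquad i=1,\dots,k.$$

The limiting system is triangular with positive diagonal, and $(I_j)$ solves it. Thus $\bar J_j\to I_j$, and $\dot g(0)\to-\sum_ju_jI_j>0$. Any sufficiently large $M$ proves the lemma. ∎

**Proof of Theorem 3.** An invertible change of covariates $Z\mapsto GZ$ replaces $\beta$ by $(G')^{-1}\beta$ and $U$ by $GU$. Write $\beta=(\gamma,z)\in\mathbb R^{d-1}\times\mathbb R$, and let $e_j$ be the unit vectors of $\mathbb R^{d-1}$. We may assume that

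$$\beta_0=(e_1,0),\qquad \beta^*=(e_1,1),\qquad \mathcal B\subset(-K,K)^d.$$

Group masses need not sum to one, since normalizing them only rescales $U$.

*Step 1: anchor groups.* Take $d$ groups of unit mass, with covariates $(0,0),(e_1,0),\dots,(e_{d-1},0)$, all censored at a time $s_0$. On their own they form a design for $\gamma$, with score $U^a(\gamma)$.

By the population form of (A.2), we can fix $s_0\le x_*-K$ so negative that all true and fitted residuals of this design lie below $x_*$, for every $\gamma\in[-K,K]^{d-1}$. Since $\dot\phi\ge1$ there, the proof of Theorem 2(i) applies. So $e_1$ is the only zero of $U^a$ in that cube, and the derivative of $U^a$ at $e_1$ is nonsingular.

*Step 2: the full design.* Apply Lemma 2 with this $s_0$, and put $a=\dot g(0)>0$. For positive $\omega,\kappa,\theta$, add to the anchor groups:

- the groups of Lemma 2, with covariates $(\eta_ie_1,\kappa u_i)$, masses $\omega w_i/\kappa^2$ and censoring times $c_i$;
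- one group with covariate $(0,1)$, mass $\omega\theta$ and censoring time $s_0$.

This is a finite design satisfying (a2) and (a3), with $\tau=H_0^{-1}(\sigma)$. Write its score as $(U_\gamma,U_z)$.

Let $\omega\to0$ with $\kappa$ and $\theta$ fixed. The design truncated at $s_0$ converges in total variation to the anchor design. By Lemma 1(iii), $H_\beta$ and its $\beta$-derivative on $(-\infty,s_0]$ converge to those of the anchor design. After $s_0$ only the groups of Lemma 2 are at risk, so (A.1) does not involve $\omega$. Its solution is continuously differentiable in $\beta$ and in the initial value $H_\beta(s_0)$. The anchor groups contribute nothing directly to $U_z$. By dominated convergence,

$$(U_\gamma,\ U_z/\omega)\to\big(U^a(\gamma),\ F(\gamma,z)\big)\quad\text{in }C^1\text{ on }[-K,K]^d, \tag{A.11}$$

for some function $F$.

At $\gamma=e_1$, the limiting transformation is the identity up to $s_0$, and afterwards it is the function $H^{\kappa z}$ of Lemma 2. Hence

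$$F(e_1,z)=\frac{g(\kappa z)}\kappa+\theta h(z),\qquad h(z)=E\big[\Lambda(\varepsilon\wedge s_0)-\Lambda\{z+(\varepsilon\wedge s_0)\}\big]. \tag{A.12}$$

*Step 3: exactly two zeros.* We have $h(0)=0$ and $\dot h(z)=-E\lambda\{z+(\varepsilon\wedge s_0)\}<0$. On $[-K,K]$ the derivative $\dot h$ is nonincreasing, because $s_0+K\le x_*$. It is strictly decreasing, since equality at two points would make $\lambda$ periodic near $-\infty$, contrary to $\lambda>0$ and $\lambda(-\infty)=0$.

Choose $\theta=-a/h(1)>0$. Then $az+\theta h(z)$ is strictly concave on $[-K,K]$ and vanishes at $0$ and $1$. These are its only zeros there, and both are simple. As $\kappa\to0$, (A.12) converges to this function in $C^1$. For small $\kappa$, therefore, $F(e_1,\cdot)$ has exactly two zeros in $[-K,K]$, both simple, one at $0$ and one arbitrarily near $1$.

The limit in (A.11) thus has exactly two zeros in the cube, both interior. Its derivative is block triangular and nonsingular at each. These properties are stable under small $C^1$ perturbations, so they hold for $U$ when $\omega$ is small. One zero is $\beta_0$, and the other is arbitrarily close to $\beta^*$. A linear change of covariates, arbitrarily close to the identity, fixes $\beta_0$ and moves the second zero to $\beta^*$. The image of the cube still contains $\mathcal B$. This proves part i.

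*Step 4: a singular derivative.* At $\beta_0$, the Jacobian determinant of the limit in (A.11) is a fixed nonzero multiple of $a+\theta\dot h(0)$. It has opposite signs at a small and a large value of $\theta$. For small fixed $\omega$ the same is true of $\det A$. By Lemma 1(iii), $\det A$ is continuous in $\theta$, so it vanishes at some intermediate value. This proves part ii. ∎

**LEMMA 3:** *For a finite design and fixed $\beta$, $U_n(\beta)-nU(\beta)=O_p(\sqrt n)$.*

*Proof.* For the group with covariate $z_i$ and censoring time $c_i$, put

$$\Delta_i(s)=\Lambda\{\beta'z_i+\tilde H_\beta(s)\}-\Lambda\{\beta'z_i+H_\beta(s)\}.$$

Let $\Delta$ denote this function for the group of a generic observation. Equation (2.1) and its population version give

$$\mathbb P_n\Delta(s\wedge X)=(\mathbb P_n-E)\big[N(s)-\Lambda\{\beta'Z+H_\beta(s\wedge X)\}\big].$$

The functions on the right are differences of bounded functions that are monotone in $s$, so they form a Donsker class. The supremum $\xi_n$ of the absolute value of the right side is therefore $O_p(n^{-1/2})$.

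Put $W(s)=\max\{|\Delta_i(s)|:c_i\ge s\}$. For some $p>0$, with probability tending to one, each group has empirical at-risk mass at least $p$ up to its censoring time. At a given $s$ all the $\Delta_i(s)$ have the same sign. Hence

$$pW(s)\le|\mathbb P_nY(s)\Delta(s)|\le\xi_n+\mathbb P_n\{W(X)I(X<s)\}.$$

Gronwall's inequality gives $\sup W\le p^{-1}e^{1/p}\xi_n$. Replacing $\tilde H_\beta$ by $H_\beta$ in (2.2) thus changes it by $O_p(\sqrt n)$. What remains is a sum of $n$ independent bounded vectors with mean $U(\beta)$. ∎

**Proof of Theorem 4.** Take the design of Theorem 3(i), with $\mathcal B$ containing the ball of radius $q\max_j|\beta_{0j}|+1$ about the origin. Let $q^*<q$ be the sum in (3.1). By Lemma 3 and (a4), $D_n(\beta^*)=O_p(1)$. Since the pilot is consistent and $n\rho_n\to\infty$,

$$Q_n(\hat\beta)\le Q_n(\beta^*)=n\rho_n\{q^*+o_p(1)\}.$$

It follows that

$$\sum_j|\hat\beta_j|/|\tilde\beta_j|\le q^*+o_p(1),\qquad D_n(\hat\beta)/n=o_p(1).$$

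With probability tending to one, the first bound places $\hat\beta$ in $\mathcal B$. Because $q^*<q$, it also keeps $\hat\beta$ outside a fixed neighborhood of $\beta_0$. The second bound, with (a4) and Lemma 1, gives $U(\hat\beta)\to0$ in probability. The only other zero of $U$ in $\mathcal B$ is $\beta^*$, so $\hat\beta\to\beta^*$. ∎

**Proof of Proposition 1.** Fix a smooth function $\chi$ supported in $[0,1]$ with $\min\dot\chi=-3$. For small $h\le1/2$, put

$$\lambda(x)=\exp\{x+\zeta(x)\},\qquad \zeta(x)=h\chi(x/h).$$

At a point where $\dot\zeta=-3$ we have $\dot\phi=1-2/\lambda<0$, so the law is not regular. Below, $K$ denotes constants that depend only on $\chi$.

Take any design and any $\beta$, and use the notation of (A.5). The function $\log\lambda$ is Lipschitz and $y-x$ is bounded, so (A.1) shows that $\log\dot H_\beta$ is bounded. We may therefore add the relation $E\int\log\dot H_\beta\,d\mu=0$ to (A.5). With $R=\lambda(y)\dot y/\lambda(x)$, this gives

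$$-(\beta-\beta_0)'U(\beta)=E\int_{-\infty}^{\bar x}f(x)(R-1)\{\log R-\zeta(y)+\zeta(x)\}\,dx. \tag{A.13}$$

Fix $(Z,c)$ and let $D=\int_{-\infty}^{\bar x}f(\sqrt R-1)^2dx$. Since $(R-1)\log R\ge4(\sqrt R-1)^2$, the logarithmic term contributes at least $4D$. Also

$$|R-1|=2\sqrt{R\wedge1}\,|\sqrt R-1|+(\sqrt R-1)^2.$$

By the Cauchy–Schwarz inequality, for any measurable $G\subset(-\infty,\bar x]$,

$$\int_Gf|R-1|\le2\Big\{D\int_Gf\,(R\wedge1)\Big\}^{1/2}+D. \tag{A.14}$$

The difference $\zeta(y)-\zeta(x)$ vanishes outside the set $G$ on which $x$ or $y(x)$ lies in $[0,h]$. Since $fR\,dx\le d\Lambda(y)$, this set satisfies $\int_Gf\,(R\wedge1)\le Kh$. The terms involving $\zeta$ thus contribute at most $\Omega(K\sqrt{hD}+D)$ in absolute value, where $\Omega=\sup_{x\le\bar x}|\zeta(y)-\zeta(x)|$.

Clearly $\Omega\le Kh$. We claim that also $\Omega\le K(\sqrt D+D)$. For $x\le1\wedge\bar x$, (A.14) gives

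$$|\Lambda(y)-\Lambda(x)|\le\int_{-\infty}^x\lambda\,|R-1|\le(2\sqrt D+D)/S(1).$$

As $\zeta\circ\Lambda^{-1}$ is $K$-Lipschitz, this proves the claimed bound for such $x$. For $1<x\le\bar x$, a nonzero difference forces $y(1)\le h\le1/2$. The last display at $x=1$ then shows that $\sqrt D+D\ge1/K$, and the claim again holds.

Combining the two bounds on $\Omega$, the terms involving $\zeta$ contribute at most $K\sqrt h\,D$. For $h$ small, depending only on $\chi$, the integral in (A.13) is therefore at least $D$. If $U(\beta)=0$, then $D=0$ almost surely, so $R=1$ and $y=x$. By (∗), $\beta=\beta_0$. ∎
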